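# The Threshold Density of Almost All Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold density of a Boolean function on $n$ variables is the least number of monomials in a real polynomial with the same signs. For almost all functions, it was known to lie between $0.11\cdot 2^n$, by a counting argument from 1993, and $(1/2+o(1))2^n$. We show that neither constant is the right one: the density lies between $0.114\cdot 2^n$ and $0.19\cdot 2^n$. The upper bound is achieved by an efficient algorithm, with integer coefficients of total weight $O(2^n)$. It follows from a scalar sufficient condition for the feasibility of a sparse sign representation. The same condition gives a sharp phase transition for selecting monomials by the size of their Fourier coefficients. The exact constant for the density remains open.

## I. Introduction

**Motivation.** A polynomial threshold function is a perceptron whose features are the $2^n$ monomials on $\{-1,1\}^n$. With all the features, it can fit any labeling of the cube. The threshold density of a labeling counts how many features it really needs. For a random labeling, it measures how much a perceptron gains in memorization capacity by selecting its features.

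If the features are fixed before the labels are seen, Cover's theorem [2] shows that about half of them are needed. A union bound over all feature sets shows that, even with selection, a fraction $0.11$ is needed [1]. Two questions have remained. Does selection bring the fraction below Cover's value $1/2$? And is the counting bound tight, as it is in many circuit models?

**Contributions.** We answer yes to the first question and no to the second.

1. Almost every Boolean function has threshold density at most $0.19\cdot2^n$, with integer coefficients whose total weight has the optimal order $2^n$.
2. Almost every Boolean function has threshold density at least $0.114\cdot 2^n$. To our knowledge, this is the first improvement of the constant in [1], even for the worst function.
3. We find the exact feasibility boundary for keeping the monomials whose Fourier coefficients fall in a prescribed window. Feasibility here means a constant margin, with a vanishing fraction of additional monomials allowed. For the largest coefficients, the transition is at a fraction close to $0.214$, so this natural rule is not optimal.

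The ratio between the upper and lower bounds drops from about $4.5$ to $5/3$.

**Related works.** The problem is surveyed by Saks [1]. Upper bounds valid for all functions were given by Gotsman [3], by O'Donnell and Servedio [4], who obtained $(1-1/O(n))2^n$ and conjectured $2^{n-1}$, and by Oztop [5], who obtained $0.75\cdot2^n$. For almost all functions, Amano [6] proved $0.617\cdot 2^n$. Anthony [7] recently showed that almost every function has threshold degree at most $\lceil n/2\rceil$, which gives density $(1/2+o(1))2^n$. Heuristics for finding sparse representations are tested in [9]. For independent features, selection was studied by the replica method in [10].

Our algorithm is a form of orthogonal approximate message passing [11]. Its state evolution is a variant of the universality theorems in [12]–[14], and we include a proof of the version we need. Nested covariances appear in Bolthausen's iteration [15], and martingales are used to design message passing in [16], [17]. Our last step combines random sampling of monomials [20] with repeated truncation [19].

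## II. Problem formulation

Let $N=2^n$, and index both points and monomials by $\mathbb F_2^n$. The Walsh–Hadamard matrix
$$U_{kx}=N^{-1/2}(-1)^{k\cdot x}$$
satisfies $U=U^T=U^{-1}$. The polynomial with coefficient vector $c$ takes the values $\sqrt N\,Uc$. The threshold density of $f\in\{-1,1\}^N$ is
$$\operatorname{dns}(f)=\min\{\|c\|_0:\ f_x(Uc)_x>0\text{ for all }x\}.$$
We write $\hat f=Uf$, so that a typical Fourier coefficient has order one. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

**Margin and weight.** The margin of $c\neq0$ is $\sqrt N\min_x f_x(Uc)_x/\|c\|$. The weight of an integer vector $c$ is $\|c\|_1$.

**Gaussian notation.** $G$ and $G_r$ are jointly Gaussian standard variables with correlation $r$. Their density is $\varphi$ and their upper tail is $Q$. A *window* is a symmetric finite union of intervals $J\subset\mathbb R$. We associate with it
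$$s=\mathbb P(G\in J),\qquad \rho=\mathbb E[G^2 1_J(G)],\qquad R(r)=\mathbb E[G1_J(G)\,G_r1_J(G_r)],$$
and we require $0<s<1$.

## III. Main results

**Assumption 1.** The function $f$ is uniform on $\{-1,1\}^N$, and $n\to\infty$ with all other parameters fixed.

We write "w.h.p." for "with probability tending to one".

### A. Threshold density

**Theorem 1 (Density of almost all functions).** *Under Assumption 1, w.h.p.*
$$0.114\cdot2^n\le\operatorname{dns}(f)\le0.19\cdot2^n.$$
*The upper bound is achieved by an integer vector of weight at most $C2^n$ and margin at least $1/C$, for an absolute constant $C$.*

**Remark 1 (Weight and running time).** The weight has optimal order, since it is at least the density. The bound in [8], which holds for all functions at density $0.75\cdot 2^n$, is doubly exponential in $n$. Our construction uses an expected number $O(n)$ of fast Walsh–Hadamard transforms and coordinatewise operations.

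### B. A scalar feasibility condition

A *profile* is a Lipschitz function $\psi:\mathbb R\to[0,\infty)$ with $\mathbb E[G\psi(G)]=1$. Set
$$K(q)=\mathbb E[\psi(G)\psi(G_q)]-q\quad(0\le q\le1),\qquad T=K(1).$$
Given a window and a number $v_\star\in(0,T]$, define
$$L(v)=\begin{cases}v_\star R(v/v_\star)/\rho^2-v,&0\le v\le v_\star,\\ v_\star(1/\rho-1)+(v-v_\star)(1/s-1),&v_\star\le v\le T.\end{cases}\tag{1}$$

**Theorem 2 (Feasibility).** *Under Assumption 1, suppose that $L(T)<1$ and that either*

- *(a) $v_\star=K(0)$, or*
- *(b) $K(L(v))>v$ for all $v\in[0,v_\star]$.*

*Then there are $\mu>0$ and a random set $S$, with $|S|/N\to s$ in probability, such that the following holds. For every $\eta>0$, w.h.p. some integer vector with at most $\eta N$ nonzero entries outside $S$ has margin at least $\mu$ and weight $O_\eta(N)$. In case (a), $S=\{k:\hat f_k\in J\}$.*

**Remark 2 (Role of $v_\star$).** The algorithm keeps a score for each monomial. The score starts as a multiple of $\hat f_k$, and its variance grows as the fit is refined. Monomials are selected when this variance reaches $v_\star$. When $\rho>s$, selecting later lowers $L(T)$, and condition (b) ensures that the iteration gets that far.

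### C. Selection by Fourier coefficients

Let $S_J=\{k:\hat f_k\in J\}$, $\theta_s=Q^{-1}(s)$ and
$$\rho_c(s)=s+s(1-s)\frac{\theta_s}{\varphi(\theta_s)}.$$

**Theorem 3 (Phase transition).** *Under Assumption 1, the following statements hold for every window $J$.*

1. *If $\rho>\rho_c(s)$, there is $\mu>0$ such that, for every $\eta>0$, w.h.p. some vector with at most $\eta N$ nonzero entries outside $S_J$ has margin at least $\mu$.*
2. *If $\rho<\rho_c(s)$, then for every $\mu>0$ there is $\eta>0$ such that w.h.p. no such vector exists.*

**Remark 3 (Relation to Gaussian thresholds).** If $\rho=s$, the selected monomials carry only their proportional share of the energy of $f$, and the condition becomes Cover's $s>1/2$. In general, after a change of variables, $\rho_c$ is the separability boundary for two-class Gaussian mixtures [21].

**Remark 4 (Keeping the largest coefficients).** For $J=\{|x|>\tau\}$, we have $s=2Q(\tau)$ and $\rho=s+2\tau\varphi(\tau)$. These windows are nested. By Theorem 3, $\rho-\rho_c(s)$ therefore cannot be positive at one value of $s$ and negative at a larger one. It is analytic in $\tau$, so by Table I it changes sign exactly once, at some $s_\star\in(0.211,0.215)$.

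## IV. Numerical illustration

All numbers in this section are evaluations of closed formulas, rounded to the digits shown.

### A. Selection by Fourier coefficients

**Table I.** The two sides of the condition in Theorem 3, for $J=\{|x|>\tau\}$.

| $\tau$ | $s$ | $\rho$ | $\rho_c(s)$ |
|---|---|---|---|
| 1 | 0.3173 | 0.801 | 0.606 |
| 1.24 | 0.21498 | 0.674 | 0.671 |
| 1.25 | 0.2113 | 0.668 | 0.673 |
| 1.311 | 0.1899 | 0.633 | 0.688 |

### B. Parameters for Theorem 1

For $\theta\in\mathbb R$, put $\alpha=1-Q(\theta)$ and $m=\alpha\theta+\varphi(\theta)=\mathbb E(G+\theta)_+$. Then $\psi_\theta(z)=(z+\theta)_+/\alpha$ is a profile. Its expansion in the probabilists' Hermite polynomials gives $K(q)=a_0+\sum_{j\ge2}a_jq^j$, with
$$a_0=\frac{m^2}{\alpha^2},\qquad a_j=\frac{\varphi(\theta)^2\,\mathrm{He}_{j-2}(\theta)^2}{\alpha^2\,j!},\qquad T=\frac{\alpha+\theta m}{\alpha^2}-1.\tag{2}$$
We use $\psi_\theta$ and $J=\{|x|>\tau\}$ with
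$$\theta=0.8,\qquad\tau=1.311,\qquad v_\star=1.4117.\tag{3}$$
Here $\alpha=0.788145$, $\varphi(\theta)=0.289692$, $Q(\tau)=0.094929$ and $\varphi(\tau)=0.168925$.

**Table II.** Values for the choice (3).

| $s$ | $\rho$ | $T$ | $L(v_\star)$ | $L(T)$ |
|---|---|---|---|---|
| 0.18986 | 0.63278 | 1.45393 | 0.81925 | 0.9994 |

| $a_0$ | $a_2$ | $a_3$ | $a_4$ | $a_5$ |
|---|---|---|---|---|
| 1.36320 | 0.06755 | 0.01441 | 0.00073 | 0.00401 |

By Table I, this window fails when applied to $\hat f$. Appendix C shows that it succeeds when applied to the refined scores.

## V. Conclusion

Almost every Boolean function is the sign of a polynomial with fewer than a fifth of the monomials, and needs more monomials than the classical counting bound predicts. We have not shown that $\operatorname{dns}(f)/2^n$ converges, and our upper bound does not address the worst function. Selecting the monomials in several stages may lower the constant further. The lower bound uses no property of $U$, so there may be room on that side too.

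## Appendix A. State evolution framework

A *program* is a finite list of random vectors $Y^1,\dots,Y^r\in\mathbb R^N$, each tagged *left* or *right*, and generated by rules independent of $N$. Each vector is of one of two kinds.

- A *fresh* vector is standard Gaussian and independent of the other fresh vectors.
- Any other vector has the form $Y^j=UF_j((Y^i)_{i\in I_j})$. Here $I_j$ consists of earlier indices on the opposite side, and $F_j$ acts coordinatewise.

With each side we associate, recursively, a centered Gaussian family $(y_j)$. If $Y^j$ is fresh, $y_j$ is standard and independent of the rest. For other indices on the same side,
$$\mathbb E[y_iy_j]=\mathbb E[F_i(y_{I_i})F_j(y_{I_j})].\tag{4}$$
The program is *admissible* if every $F_j$ is odd, has at most linear growth, is almost surely continuous at $y_{I_j}$, and satisfies $\mathbb E[y_iF_j(y_{I_j})]=0$ for all $i\in I_j$.

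**Theorem 4 (State evolution).** *Fix one side of an admissible program. Let $\nu_N$ be the empirical law of the $N$ rows $(Y^j_x)_j$, and let $\nu$ be the law of $(y_j)_j$. Then $\mathbb E\,\mathcal W_2(\nu_N,\nu)^2\to0$, where $\mathcal W_2$ is the Wasserstein distance. In particular, $\int\chi\,d\nu_N\to\int\chi\,d\nu$ in $L^1$ for every $\nu$-almost everywhere continuous $\chi$ of at most quadratic growth.*

We first treat *smooth* programs. In these, every $F_j$ is an odd function in $C_c^\infty$ plus a linear function, and $\mathbb E\nabla F_j(y_{I_j})=0$. We argue by induction on $r$. Constants $C$ do not depend on $N$.

Let $\omega$ collect the fresh vectors. Consider the matrices $D=\operatorname{diag}(\partial_iF_j((Y^l)_{l\in I_j}))$ for $j\le r$, each tagged with the side of its arguments. They satisfy $\|D\|\le C$. Their diagonals, and all the $Y^j$, are $C$-Lipschitz functions of $\omega$. By the induction hypothesis,
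$$N^{-1}\mathbb E\operatorname{tr}D\to0.\tag{5}$$

**Symmetries.** For $a,b\in\mathbb F_2^n$, let $(P_{a,b}y)_x=(-1)^{b\cdot x}y_{x+a}$. Direct computation gives $UP_{a,b}U=(-1)^{a\cdot b}P_{b,a}$. Apply $P=P_{a,b}$ to the fresh left vectors and $P'=UPU$ to the fresh right vectors. This preserves the law of $\omega$.

Since the $F_j$ are odd, every left vector is then multiplied by $P$, and every right vector by $P'$. Since the $\partial_iF_j$ are even, each $D$ is conjugated by the matrix of its side. Also, replacing $\omega$ by $-\omega$ negates all vectors. Consequently, the rows $(Y^j_x)_j$ on a given side have a common symmetric law.

**Products of diagonal matrices.** A *word* of length $\ell\ge0$ is a product $M=UD_1U\cdots D_\ell U$ in which the $D_l$ alternate sides. Write $|M|_4^4=\sum_{i,j}M_{ij}^4$.

**Lemma 5.** *Every word satisfies $\mathbb E|M|_4^4=o(N)$.*

*Proof.* We use induction on $\ell$, starting from $|U|_4^4=1$.

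First consider $\mathbb EM$. A matrix that commutes with all $P_{0,b}$ is diagonal. If it also commutes with all $P_{a,0}$, it is scalar. By the symmetries, this applies to $\mathbb EM$ when $\ell$ is odd, and to $U\mathbb EM$ when $\ell$ is even.

For even $\ell$, we get $\mathbb EM=\lambda U$ with $|\lambda|\le C$, so $|\mathbb EM|_4^4\le C$. For odd $\ell$, we get $\mathbb EM=\lambda I$ with $\lambda=N^{-1}\mathbb E\operatorname{tr}M$. If $\ell=1$, then $\lambda\to0$ by (5). If $\ell\ge3$, then $\operatorname{tr}M=\operatorname{tr}(D_\ell D_1M')$ for the shorter word $M'=UD_2\cdots D_{\ell-1}U$. For any bounded diagonal matrix $\Delta$, Hölder's inequality gives
$$N^{-1}\mathbb E|\operatorname{tr}(\Delta M')|\le C\big(N^{-1}\mathbb E|M'|_4^4\big)^{1/4}.\tag{6}$$
Hence $\lambda\to0$ again. In all cases, $|\mathbb EM|_4^4=o(N)$.

Now consider the fluctuations. Write $M=A_lD_lB_l$, where $A_l$ and $B_l$ are shorter words. Let $\circ$ denote the entrywise product. Since the diagonals are Lipschitz,
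$$\|\nabla M_{ij}\|^2\le C\sum_l\sum_y(A_l)_{iy}^2(B_l)_{yj}^2=C\sum_l\big((A_l\circ A_l)(B_l\circ B_l)\big)_{ij}.$$
The row and column sums of $B_l\circ B_l$ are at most $\|B_l\|^2$, so $\|B_l\circ B_l\|\le C$. Lemma 7(i) now yields
$$\mathbb E|M-\mathbb EM|_4^4\le C\sum_l\mathbb E\|A_l\circ A_l\|_F^2=C\sum_l\mathbb E|A_l|_4^4=o(N).\qquad\blacksquare$$

**Proof of Theorem 4 for smooth programs.** Let $Y^j$ be non-fresh. By the chain rule, its Jacobian with respect to a fresh vector is a sum of a bounded number of products $MD$, with $M$ a word.

Differentiate row $x$ of such a product in a unit direction. Each resulting term has the form $e_x^TA\dot DB$. Here $A$ is a word, $\|B\|\le C$, and $\dot D$ is diagonal with $\|\dot D\|_F\le C$. Its norm is therefore at most $C\max_y|A_{xy}|$. By Lemma 5,
$$\frac1N\sum_x\mathbb E\|\nabla^2Y^j_x\|^4\le\frac CN\sum_A\mathbb E|A|_4^4\to0.\tag{7}$$

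On a given side, $\mathbb E[Y^i_xY^j_x]=N^{-1}\mathbb E\langle Y^i,Y^j\rangle$. If neither vector is fresh, this converges to (4), by the orthogonality of $U$ and the induction hypothesis. If only $Y^i$ is fresh, Gaussian integration by parts turns it into $N^{-1}\mathbb E\operatorname{tr}(\partial Y^j/\partial Y^i)$, which tends to zero by (6).

Let $X$ be a fixed linear combination of the vectors on one side. Its coordinates are centered, identically distributed and $C$-Lipschitz in $\omega$. By (7), some coordinate satisfies $\mathbb E\|\nabla^2X_x\|^4=o(1)$. If the limiting variance is positive, Lemma 7(ii) gives a Gaussian limit. Otherwise $X_x\to0$. By the Cramér–Wold theorem, the common law of the rows converges to $\nu$.

For bounded Lipschitz $\chi$, the Poincaré inequality gives $\operatorname{Var}\int\chi\,d\nu_N=O(1/N)$. Thus $\nu_N\to\nu$ weakly in probability. The rows are uniformly sub-Gaussian, which upgrades this to the stated convergence.

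**Proof of Theorem 4 in general.** We show by induction on $r$ that there are smooth programs $(Y^{j,p})_j$, indexed by $p$ and built on the same fresh vectors, with two properties. Their Gaussian laws converge to the prescribed ones as $p\to\infty$, and
$$\lim_{p\to\infty}\limsup_{N\to\infty}N^{-1}\mathbb E\|Y^j-Y^{j,p}\|^2=0\quad(j\le r).\tag{8}$$
The theorem then follows from the triangle inequality.

Appending a fresh vector is immediate. Otherwise write $F=F_r$ and $y=y_{I_r}$, and let $y^p$ be the counterpart of $y$ in the $p$-th program. Choose an odd $\tilde F\in C_c^\infty$ with $\|F(y)-\tilde F(y)\|_{L^2}\le\varepsilon$. Append to the $p$-th program the function
$$F^p(z)=\tilde F(z)-\langle\mathbb E\nabla\tilde F(y^p),z\rangle.$$
The resulting program is smooth, and $\mathbb E\nabla\tilde F(y^p)\to\mathbb E\nabla\tilde F(y)$.

By Gaussian integration by parts, $\langle\mathbb E\nabla\tilde F(y),y\rangle$ is the projection of $\tilde F(y)$ onto the span of the coordinates of $y$. Since $F(y)$ is orthogonal to this span, the projection has norm at most $\varepsilon$. The $F^p$ are Lipschitz uniformly in $p$. Hence (8) and the theorem for the first $r-1$ vectors give
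$$\limsup_p\limsup_NN^{-1}\mathbb E\|Y^r-Y^{r,p}\|^2\le4\varepsilon^2.$$
Letting $\varepsilon\to0$ along a diagonal sequence proves (8).

In every program, the covariance of two non-fresh variables is the limit of the corresponding normalized expected inner products. So (8) gives convergence of these covariances. Those involving a fresh variable agree by definition. $\blacksquare$

## Appendix B. Proof of Theorem 2 and Theorem 3

### A. Preliminaries

**Lemma 6 (Approximate solution).** *Under the hypotheses of Theorem 2, there are constants $b,C_0>0$ and a set $S$, with $|S|/N\to s$ in probability and $S=S_J$ in case (a), such that the following holds. For every $\varepsilon>0$, there are $\eta>0$ and random vectors $c,g$ satisfying, w.h.p.,*
$$\operatorname{supp}c\subset S,\qquad\min_xf_xg_x\ge b,\qquad\|g\|\le C_0\sqrt N,\qquad\|Uc-g\|\le\varepsilon\sqrt N.$$
*Moreover, w.h.p. any set of at most $\eta N$ entries of $c$ has norm at most $\varepsilon\sqrt N$.*

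*Proof.* Replace $\psi$ by $\psi+b$ for a small $b>0$. This adds the constant $2b\,\mathbb E\psi(G)+b^2$ to $K$. In case (a), add the same constant to $v_\star$. In case (b), keep $v_\star$. For small $b$ the hypotheses still hold, and now $\psi\ge b$.

**Two martingales.** Let $B$ and $B'$ be Brownian motions on $[0,1]$ and $[0,T]$, and let $\sigma$ be an independent uniform sign. Define
$$F_q(\sigma,z)=\sigma\,\mathbb E\psi\big(\sigma z+\sqrt{1-q}\,G\big)-z.$$
Then $F_q(\sigma,B_q)$ is a martingale. Since $\mathbb E[G\psi(G)]=1$, it is orthogonal to $B_q$ and has second moment $K(q)$.

For $v\ge v_\star$, define
$$H_v(a,w)=1_J\!\left(\frac a{\sqrt{v_\star}}\right)\left(\frac a\rho+\frac{w-a}s\right)-w.\tag{9}$$
For $v<v_\star$, define $H_v(w)=\mathbb E[H_{v_\star}(B'_{v_\star},B'_{v_\star})\mid B'_v=w]$. In this range, a first argument of $H_v$ is ignored.

The process $H_v(B'_{v_\star},B'_v)$ is a martingale with second moment $L(v)$. By the definitions of $\rho$ and $s$, it is orthogonal to its arguments. It is therefore orthogonal to every variable that is jointly Gaussian with them. As second moments of martingales, $K$ and $L$ are nonnegative and nondecreasing. They are also continuous.

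**The scalar recursion.** Set
$$q_0=0,\qquad v_j=K(q_j),\qquad q_{j+1}=L(v_j).$$
Since $L(T)<1$, these sequences stay in $[0,1]$ and $[0,T]$. They are nondecreasing, so they converge, and $q_{j+1}-q_j\to0$.

In case (a), $v_0=v_\star$. In case (b), the limit of $v_j$ is a fixed point of $K\circ L$, so it exceeds $v_\star$. Let $j_0$ be the first index with $v_{j_0}\ge v_\star$.

**The vector recursion.** Realize $f_x=\operatorname{sign}(\xi^1_x\xi^2_x\xi^3_x)$, where $\xi^1,\xi^2,\xi^3$ are fresh left vectors. Let $\zeta$ be a fresh right vector. Starting from $Z^0=0$, define right vectors $W^j$ and left vectors $Z^{j+1}$ by
$$W^j=UF_{q_j}(f,Z^j),\qquad Z^{j+1}=UH_{v_j}(V,W^j).$$
The score $V$ is needed only for $j\ge j_0$. With $W^{-1}=0$ and $v_{-1}=0$, it is
$$V=\lambda W^{j_0}+(1-\lambda)W^{j_0-1}+\sqrt{\lambda(1-\lambda)(v_{j_0}-v_{j_0-1})}\,\zeta,\qquad\lambda=\frac{v_\star-v_{j_0-1}}{v_{j_0}-v_{j_0-1}}.$$

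We claim that this program is admissible, and that the limiting laws are
$$(f,Z^0,Z^1,\dots)\sim(\sigma,B_{q_0},B_{q_1},\dots),\qquad(V,W^0,W^1,\dots)\sim(B'_{v_\star},B'_{v_0},B'_{v_1},\dots).$$
Assume the claim up to a given step. The next function is odd, has linear growth and is almost surely continuous. The required orthogonality was noted above, except for that of $F_q$ to the $\xi^i$. This holds because negating two of the $\xi^i$ leaves $f$ unchanged.

By (4) and the martingale property, the limiting covariance of $W^i,W^j$ is $K(q_{\min(i,j)})=v_{\min(i,j)}$. Likewise, that of $Z^i,Z^j$ is $q_{\min(i,j)}$. Finally, $V$ is the Brownian bridge interpolation at time $v_\star$. This proves the claim.

**Concluding.** Let $S=\{k:V_k/\sqrt{v_\star}\in J\}$. Theorem 4 gives $|S|/N\to s$. In case (a), $V=W^0=\sqrt{v_\star}\hat f$, so $S=S_J$.

For a fixed $j\ge j_0$, put
$$c=W^j+H_{v_j}(V,W^j),\qquad g=Z^j+F_{q_j}(f,Z^j).$$
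By (9), $c$ is supported on $S$. Since $\psi\ge b$, we have $f_xg_x\ge b$ for all $x$. Since $U^2=I$,
$$Uc-g=Z^{j+1}-Z^j.$$
Theorem 4 gives $\|Uc-g\|^2/N\to q_{j+1}-q_j$, which is below $\varepsilon^2$ for large $j$. It also gives $\|g\|^2/N\to q_j+K(q_j)\le1+T$.

For $|A|\le\eta N$ and $t>0$,
$$\sum_{k\in A}c_k^2\le t\eta N+\sum_k(c_k^2-t)_+.$$
By Theorem 4, the last sum is w.h.p. below $\varepsilon^2N/2$ if $t$ is large enough. Take $\eta=\varepsilon^2/(2t)$. $\blacksquare$

### B. Proof of Theorem 2

Let $\delta$ be the reciprocal of a large integer. Apply Lemma 6 with $\varepsilon=\delta^2/2$, and round $c$ to a nearest vector $\bar c\in\delta^2\mathbb Z^N$. Then $\bar c$ is supported on $S$, and $\|g-U\bar c\|\le\delta^2\sqrt N$.

Lemma 8 provides $z\in\delta\mathbb Z^N$ with
$$\|z\|_1\le6\delta^2N,\qquad\|U(\bar c+z)-g\|_\infty\le7\sqrt\delta+N^{-1/2}.$$
The first bound gives $\|z\|_0\le6\delta N$. Choose $\delta$ small enough that $6\delta\le\eta$ and that the second bound is eventually at most $b/2$.

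Then $\tilde c=\bar c+z$ satisfies $f_x(U\tilde c)_x\ge b/2$ for all $x$, and $\|\tilde c\|\le(C_0+b/2)\sqrt N$. Its margin is at least $\mu=b/(2C_0+b)$, which does not depend on $\eta$. The integer vector $\delta^{-2}\tilde c$ has weight at most $\delta^{-2}(C_0+b/2)N$. $\blacksquare$

### C. Proof of Theorem 3

**Proof of statement 1.** Take the profile $\psi_\theta$ with $\theta=\theta_s$, so that $\alpha=1-s$, and set $v_\star=K(0)$. From (1) and (2),
$$L(T)-1=\frac{\theta m}{\alpha s}-\frac{m^2}{\alpha^2}\left(\frac1s-\frac1\rho\right)=\frac m{\alpha^2}\left(\frac m\rho-\frac{\varphi(\theta)}s\right).$$
This is negative exactly when $\rho>sm/\varphi(\theta)=\rho_c(s)$. Case (a) of Theorem 2 applies.

**Proof of statement 2.** The window $J^c$ has parameters $1-s$ and $1-\rho$. Since $\rho_c(1-s)=1-\rho_c(s)$, it satisfies the hypothesis of statement 1. Apply Lemma 6 to $J^c$ with $\varepsilon=\mu b/3$. This gives $\eta>0$ and vectors $c',g'$, where $c'$ vanishes on $S_J$.

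Suppose that $c$ has norm $\sqrt N$, margin at least $\mu$, and at most $\eta N$ nonzero entries outside $S_J$. On the event of Lemma 6,
$$\mu bN\le\langle Uc,g'\rangle\le\langle c,c'\rangle+\varepsilon N\le2\varepsilon N,$$
which is a contradiction. $\blacksquare$

## Appendix C. Threshold density: Proof of Theorem 1

**Upper bound.** We check case (b) of Theorem 2 for the parameters (3). Table II gives $v_\star<T$ and $L(T)<1$. For $v<a_0$, we have $K(L(v))\ge a_0>v$.

Now let $a_0\le v\le v_\star$. Write $d=v_\star-v$ and $q_\star=L(v_\star)$. Since $v/v_\star>0.965$, formula (1) and Lemma 9 give
$$0\le q_\star-L(v)\le\left(\frac{0.634}{\rho^2}-1\right)d+\frac{0.3306\sqrt{v_\star}}{\rho^2}\sqrt d\le0.59\,d+0.982\sqrt d.$$
The polynomial $P(q)=a_0+\sum_{j=2}^5a_jq^j$ is convex on $[0,1]$ and lies below $K$. By Table II,
$$P(q_\star)-v_\star>0.0065,\qquad 0<P'(q_\star)<0.151.$$
Using the tangent to $P$ at $q_\star$, we obtain
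$$K(L(v))-v\ge0.0065+d-0.151\big(0.59\,d+0.982\sqrt d\big)\ge0.0065-0.149\sqrt d+0.91\,d.$$
The last expression is positive, because $0.149^2<0.0223<4\cdot0.91\cdot0.0065$.

Since $s<0.1899$, Theorem 2 with $\eta=10^{-5}$ gives the upper bound, together with the claims on weight and margin.

**Lower bound.** The classical argument counts pairs made of a function and a support of the target size. We count larger supports, because a function with a sparse representation has many of them.

Let $k=\lfloor0.114N\rfloor$ and $u=\lfloor0.135N\rfloor$, and let $h$ be the binary entropy in nats. Count the pairs $(f,A)$ in which $|A|=u$ and $f$ has a sign representation supported in $A$.

Each $f$ with $\operatorname{dns}(f)\le k$ occurs in at least $\binom{N-k}{u-k}$ pairs. By Lemma 7(iii), each $A$ occurs in at most $2e^{Nh(u/N)}$ pairs, and there are at most $e^{Nh(u/N)}$ sets $A$. Therefore
$$\mathbb P(\operatorname{dns}(f)\le k)\le2^{1-N}e^{2Nh(u/N)}\binom{N-k}{u-k}^{-1}=e^{N(E+o(1))},$$
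where, to five decimals,
$$E=2h(0.135)-0.886\,h\!\left(\frac{0.021}{0.886}\right)-\ln2=0.79156-0.09934-0.69315<0.\qquad\blacksquare$$

## Appendix D. Technical lemmas

**Lemma 7 (Known results).** *Let $X$ be a $C^2$ function of a standard Gaussian vector, with bounded first and second derivatives.*

- *(i) (Poincaré inequality in $L^4$.) For an absolute constant $C$, $\mathbb E(X-\mathbb EX)^4\le C\,\mathbb E\|\nabla X\|^4$.*
- *(ii) ([18, Theorem 2.2].) If $\operatorname{Var}X>0$, the total variation distance between $X$ and a Gaussian variable with the same mean and variance is at most*
$$\frac{2\sqrt5\,(\mathbb E\|\nabla X\|^4)^{1/4}(\mathbb E\|\nabla^2X\|^4)^{1/4}}{\operatorname{Var}X}.$$
- *(iii) (Schläfli; see [2].) A subspace of $\mathbb R^N$ of dimension $u$ meets at most $2\sum_{i<u}\binom{N-1}i$ open orthants.*

**Lemma 8 (Sparse correction).** *There is an absolute constant $\varepsilon_0>0$ such that the following holds. Let $0<\delta\le1$, $0<\varepsilon\le\varepsilon_0$ and $\|r\|\le\varepsilon\sqrt N$. Then some $z\in\delta\mathbb Z^N$ satisfies*
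$$\|z\|_1\le6\varepsilon N,\qquad\|Uz-r\|_\infty\le7\varepsilon^{1/4}+N^{-1/2}.$$

*Proof.* If $\varepsilon<1/N$, take $z=0$. It therefore suffices to deduce the statement for $\varepsilon\ge1/N$ from the statement for $\varepsilon/2$.

The vector $w=Ur$ has $\|w\|_1\le\varepsilon N$. Round its entries independently and without bias to adjacent points of $\delta\mathbb Z$, and call the result $z'$. Then
$$\mathbb E|z'_k|=|w_k|,\qquad|z'_k-w_k|\le1,\qquad\operatorname{Var}z'_k\le|w_k|.$$
Each coordinate of $e=r-Uz'$ is a sum of independent centered terms bounded by $N^{-1/2}$, with total variance at most $\varepsilon$. Rosenthal's inequality gives
$$\mathbb Ee_x^8\le C(\varepsilon^4+\varepsilon N^{-3})\le2C\varepsilon^4.$$
Put $r'_x=e_x1\{|e_x|>\varepsilon^{1/4}\}$. Then $\mathbb E\|r'\|^2\le2C\varepsilon^{5/2}N$. By Markov's inequality, with probability at least $1/3$,
$$\|z'\|_1\le3\varepsilon N\qquad\text{and}\qquad\|r'\|^2\le6C\varepsilon^{5/2}N\le(\varepsilon/2)^2N,$$
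provided that $\varepsilon_0$ is small.

Apply the statement to $r'$ and $\varepsilon/2$ to obtain $z''$. Then $z=z'+z''$ satisfies both bounds, because $1+7\cdot2^{-1/4}<7$. $\blacksquare$

**Lemma 9.** *Let $J=\{|x|>\tau\}$ with $\tau=1.311$. For $0.965\le r\le1$,*
$$R(1)-R(r)\le0.634(1-r)+0.3306\sqrt{1-r}.$$

*Proof.* The density $p_w$ of $(G,G_w)$ satisfies $\partial_wp_w=\partial_x\partial_yp_w$. The distributional derivative of $x1_J(x)$ is $1_J$ plus point masses of size $\tau$ at $\pm\tau$. Integrating by parts twice, for $w<1$ we get
$$R'(w)=\mathbb P(G\in J,G_w\in J)+4\tau\varphi(\tau)\,\mathbb P(G_w\in J\mid G=\tau)+\tau^2\,\frac{e^{-\tau^2/(1+w)}+e^{-\tau^2/(1-w)}}{\pi\sqrt{1-w^2}}.$$
Let $w\ge0.965$. The conditional probability is at most
$$\frac12+Q\!\left(\tau\sqrt{\frac{1+w}{1-w}}\right)<0.501.$$
So the first two terms sum to at most $s+2.004\,\tau\varphi(\tau)<0.634$. The two exponentials sum to at most $e^{-\tau^2/2}+e^{-49}<0.4235$.

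Integrating over $[r,1]$ completes the proof, since $2\cdot0.4235\,\tau^2/(\pi\sqrt{1.965})<0.3306$. $\blacksquare$
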